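# The Conditional Law of the Spot Volatility Path Given Noisy High-Frequency Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the asymptotic conditional law of the entire spot variance path $c$ given $n$ prices on a fixed interval. We first treat a known one-factor model $dc_t=\tilde\mu_t\,dt+a(c_t)\,dB_t$, with Gaussian microstructure noise and without leverage or jumps. In the coordinate with unit diffusion coefficient, the log-density of the conditional law with respect to an explicit Gauss–Markov law is asymptotically an explicit cubic functional. The total variation distance from the conditional law to the set of all Gaussian laws tends to $2\Phi(\varkappa/2)-1$, where $\varkappa^2=\frac18\int_0^1(a(c_t)/c_t-a'(c_t))^2dt$. Hence the Bernstein–von Mises property holds in total variation exactly for log-normal volatility. Without noise, the exceptional model is $a(c)\propto c^{4/3}$. We then allow leverage, several hidden factors, unknown coefficients, and i.i.d. noise with an unknown smooth density, assuming that the price and the factors form a smooth elliptic diffusion with a nondegenerate variance. In this class the conditional law is Gaussian in the supremum norm, away from the endpoints, up to an error polynomially smaller than $n^{-1/8}$. Its center is a feasible exponential kernel estimator.

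## 1. Introduction

A standard description of an intraday log-price $X$ and its spot variance $c$ is
$$dX_t=\mu_t\,dt+\sqrt{c_t}\,dW_t,\qquad dc_t=\tilde\mu_t\,dt+\tilde\sigma_t\,dB_t,\qquad d\langle W,B\rangle_t=\rho_t\,dt .$$
The process $c$ is hidden, and $X$ is recorded at discrete times with an error known as microstructure noise. This paper asks what such a record says about the path of $c$.

The usual answer is a kernel estimator and a central limit theorem at one time. Foster and Nelson (1996) studied weighted rolling estimators and pointed to exponential weights. Nelson and Foster (1994) and Nelson (1996) optimized filters and smoothers of ARCH type, using the correlation between returns and volatility. Fan and Wang (2008) and Kristensen (2010) treated general kernels. Figueroa-López and Li (2020) proved that the two-sided exponential kernel has the smallest asymptotic variance among kernels. Figueroa-López and Wu (2024) extended this to leverage, jumps and noise, where the error is of order $n^{-1/8}$. Boniece, Figueroa-López and Zhou (2025) recently enlarged the admissible jump activity in the noiseless case. Approximations that are uniform in time were given by Fan and Wang (2008), Koike (2019), and Jacod, Li and Liao (2021). They are not conditional on the data, and they use bandwidths so small that the movement of $c$ can be neglected.

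These results describe particular estimators. Since $c$ is random, the problem also has a complete solution: the conditional law of the path given the prices. That law determines the best estimator of every functional under every loss. We are not aware of an earlier asymptotic description of it for the whole path.

Our first objective is to identify this law in total variation. We do so for a known one-factor model without leverage, observed with Gaussian noise or with none (Theorem 2.1). The law is contiguous to an explicit Gaussian law whose center is an exponential kernel estimator. In general it is not asymptotically Gaussian, and we compute its limiting distance from the nearest Gaussian law. With noise, this distance does not depend on the noise level. It vanishes for log-normal volatility and is positive for the Heston model.

The reason is a critical balance. If the data carry information of order $N$, they resolve about $\sqrt N$ coordinates of a Brownian volatility path. For finite-dimensional posteriors, Katsevich (2023) showed that the error of the Laplace approximation is led by a cubic term of order $\text{dimension}/\sqrt N$. Here that ratio is of order one. One consequence concerns Gaussian importance samplers of the kind introduced by Shephard and Pitt (1997) and Durbin and Koopman (1997). With our proposal, the number of draws needed for a given accuracy stays bounded as $n\to\infty$.

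Our second objective is a description that needs no knowledge of the model. A path determines its own diffusion coefficient, so total variation is too strong for this purpose, and we use the supremum norm. Theorem 2.2 covers smooth elliptic multifactor diffusions with leverage and an unknown smooth noise density. It shows that the whole estimation error of a feasible exponential kernel estimator is approximately Gaussian given the data.

Several ingredients are borrowed. The information constant under Gaussian noise is due to Gloter and Jacod (2001), and the local spectral statistics follow Reiß (2011). Integration by parts on Wiener space was used for small-noise filters by Picard (1991) and for likelihood expansions by Gobet (2001). We also use the generator form of Stein's method (Barbour, 1990) and adaptation through an estimated score (Stone, 1975; Cox, 1985). Unlike the results of Figueroa-López and Wu (2024), our theorems do not allow jumps.

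Section 2 states the results, Section 3 gives applications, and Section 4 concludes. The two appendices contain the proofs.

## 2. The Setting, Estimators, and Main Results

We observe
$$Y_i=X_{t_i}+\epsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n,$$
and write $\mathcal Y_n=\sigma(Y_1,\dots,Y_n)$. The $\epsilon_i$ are i.i.d. and independent of all other processes. A *drift* is any progressively measurable process that is a.s. square integrable on $[0,1]$. The standard normal distribution function is $\Phi$, and $\|\mu-\nu\|_{TV}=\sup_U|\mu(U)-\nu(U)|$.

### 2.1 One factor: approximation in total variation

**Assumption 1.** The function $g$ is smooth and positive on an open interval $\mathcal I$, with $g'>0$. The process $x$ stays in $\mathcal I$ on $[0,1]$, $x_0$ has a Lebesgue density, $X_0=0$, and
$$dx_t=\mu'_t\,dt+dB_t,\qquad dX_t=\mu_t\,dt+\sqrt{g(x_t)}\,dW_t .$$
Here $W,B$ are independent Brownian motions and $\mu,\mu'$ are drifts. The noise is $N(0,\gamma)$ with $\gamma\ge0$.

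Thus $c=g(x)$ has diffusion coefficient $a(c)$, where $a=g'\circ g^{-1}$. Any positive diffusion with a smooth positive coefficient takes this form after the Lamperti transformation. Set
$$(N,\ \iota(c),\ \upsilon)=\begin{cases}\big(\sqrt n,\ (8\gamma^{1/2}c^{3/2})^{-1},\ 3\big),&\gamma>0,\\[2pt] \big(n,\ (2c^2)^{-1},\ 4\big),&\gamma=0,\end{cases}$$
and $r=N^{-1/4}$, $b=r^2$, $k=\lfloor n/N\rfloor$. The approximation uses $g$ and $\gamma$, but neither the drifts nor the law of $x_0$. It is built in three steps.

(i) *Pilot.* Let $\bar Y_{(j)}$ be the mean of the $j$th group of $k$ consecutive observations, and put
$$z_j=\frac{3nk}{2k^2+1}\Big[(\bar Y_{(j+1)}-\bar Y_{(j)})^2-\frac{2\gamma}k\Big].$$
Divide $[0,1]$ into $\lceil1/b\rceil$ equal cells. Average the $z_j$ in each cell and apply $g^{-1}$. Let $\tilde x$ interpolate these values linearly between the cell midpoints and be constant beyond the extreme midpoints. Put $\tilde c=g(\tilde x)$.

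(ii) *Scores.* Let $Z_i=\sqrt n(Y_i-Y_{i-1})$, with $Y_0=0$. Let $\Theta$ be tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. For a positive function $v$ with mean $\bar v_i$ on $(t_{i-1},t_i]$, put $R=R(v)=(\operatorname{diag}(\bar v_i)+n\gamma\Theta)^{-1}$. For $t\in(t_{i-1},t_i]$, define
$$S_t(v)=\tfrac n2\big[(RZ)_i^2-R_{ii}\big],\qquad D_t(v)=n\big[(RZ)_i(R^2Z)_i-\tfrac12(R^2)_{ii}\big].$$
Evaluating $S,D,\iota$ at $\tilde c$ and $g,g',g''$ at $\tilde x$, set
$$A=Sg',\quad J=Dg'^2-Sg'',\quad I=N\iota g'^2,\quad T=I\Big(\upsilon\frac{g'}g-3\frac{g''}{g'}\Big),\quad V=\frac1{2\sqrt I}.$$

(iii) *Gaussian law and cubic term.* Let $\mathbb W$ be the law on $C[0,1]$ of a Brownian motion started from $N(0,1)$. Let $\mathcal N(A,J)$ be the Gauss–Markov law whose $\mathbb W$-density at a path $y$ is proportional to
$$\exp\int_0^1\big(A_t\delta_t-\tfrac12J_t\delta_t^2\big)dt,\qquad \delta=y-\tilde x .$$
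Let $\hat x=\tilde x+e$ be the mean of $\mathcal N(A,I)$, and define
$$\nu_n=\mathcal N\big(A+\tfrac12T(V-e^2),\ J-Te\big),\qquad F_n(y)=\frac16\int_0^1T_t\big[(y_t-\hat x_t)^3-3V_t(y_t-\hat x_t)\big]dt .$$

These objects are well defined with probability tending to one. Otherwise we take $\nu_n=\mathbb W$ and $F_n=0$. Finally, put
$$\varkappa^2=\frac1{72}\int_0^1\Big(\upsilon\,\frac{a(c_t)}{c_t}-3a'(c_t)\Big)^2dt. \tag{2.1}$$

**Theorem 2.1.** *Under Assumption 1, let $\Pi_n$ be the conditional law of $(x_t)_{0\le t\le1}$ given $\mathcal Y_n$. The following limits hold in probability.*

*(a) The bounded Lipschitz distance between the $\nu_n$-law of $F_n$ and $N(0,\varkappa^2)$ tends to zero. For every $\eta>0$,*
$$\nu_n\Big(\Big|\log\frac{d\Pi_n}{d\nu_n}-F_n+\frac{\varkappa^2}2\Big|>\eta\Big)\longrightarrow0 .$$

*(b) With the infimum taken over all Gaussian laws $\nu'$ on $C[0,1]$,*
$$\lim_n\|\Pi_n-\nu_n\|_{TV}=\lim_n\ \inf_{\nu'}\|\Pi_n-\nu'\|_{TV}=2\Phi(\varkappa/2)-1 .$$

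**Remark 2.1.** The limit in (b) is zero if and only if $a(c)/c^{\upsilon/3}$ is constant on the range of the path. With noise this means log-normal volatility, which includes the one-factor model simulated by Figueroa-López and Wu (2024) when its leverage and jumps are removed. Without noise it means that $c^{-1/3}$ is an affine function of $x$. This is the parametrization that removes the cubic term from the likelihood of a normal variance (Anscombe, 1964). For a positive Heston variance with $a(c)=\theta\sqrt c$, observed with noise, $\varkappa^2=\frac{\theta^2}{32}\int_0^1c_t^{-1}dt$.

**Remark 2.2.** The center $\hat x$ is an exponential kernel estimator. With $\lambda_t=\sqrt{I_t}$, Lemma A.3 gives, for interior $t$,
$$\hat x_t=\int_0^1\frac{\lambda_t}2e^{-\lambda_t|t-s|}\Big(\tilde x_s+\frac{A_s}{I_t}\Big)ds+O_P\big(r^2(\log n)^C\big).$$

### 2.2 Leverage, several factors and unknown noise: approximation in supremum norm

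**Assumption 2.** The price $X$ is the first coordinate of a process $\xi$ with values in an open set $\mathcal O\subset\mathbb R^d$, and
$$d\xi_t=\mu_t\,dt+\Sigma(t,\xi_t)\,d\mathbf W_t .$$
Here $\mathbf W$ is a $d$-dimensional Brownian motion, $\mu$ is a drift, and $\Sigma$ is smooth and invertible on $[0,1]\times\mathcal O$. With $c=(\Sigma\Sigma^\top)_{11}$, put
$$\beta_t=\frac{d\langle c,X\rangle_t}{d\langle X\rangle_t},\qquad q_t=\frac{d\langle c\rangle_t}{dt}-\beta_t^2c_t=\tilde\sigma_t^2(1-\rho_t^2).$$
Almost surely, $q_t>0$ for all $t\in[0,1]$.

**Assumption 3.** The noise is centered, has all moments, and has a positive density $f$. The score $\psi=-f'/f$ is $C^2$, with $\psi'$ and $\psi''$ bounded.

In this subsection $\gamma=1/\mathbb E\psi(\epsilon_1)^2$, which is the variance when the noise is Gaussian. None of $d$, $\mu$, $\Sigma$, $f$ is known. Set
$$L=n^{1/52},\quad K=\lfloor L^{38}\rfloor,\quad \ell=K/n,\quad M=K/\sqrt n,\quad s_k=k\ell,\quad m=\lfloor n/K\rfloor .$$
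The index $k$ now labels the block $(s_{k-1},s_k]$. Let $\bar Y_i$ be the mean of the $\lfloor\sqrt n\rfloor$ observations preceding $Y_i$. Write $\bar Y^k=\bar Y_{kK}$ and $\hat\epsilon_i=Y_i-\bar Y_i$.

(i) *Noise.* Let $\mathbb E_0$ denote the average over $\sqrt n+1\le i\le K$. Let $\hat\psi$ be a measurable minimizer of $\mathbb E_0[h(\hat\epsilon_i)^2-2h'(\hat\epsilon_i)]$ among $C^1$ functions with $|h(0)|+\|h'\|_\infty+\operatorname{Lip}(h')\le\log n$. Put
$$\hat\gamma=1/\mathbb E_0\hat\psi'(\hat\epsilon_i),\qquad \hat\varphi=\hat\gamma\big(\hat\psi-\mathbb E_0\hat\psi(\hat\epsilon_i)\big),\qquad Y_i^\circ=\bar Y_i+\hat\varphi(\hat\epsilon_i).$$

(ii) *Blocks.* For $1\le i,j<K$, let $\phi_j(i)=\sqrt{2/K}\sin(\pi ij/K)$ and $\lambda_j=(4n\sin^2(\pi j/2K))^{-1}$. For $2\le k\le m$, define
$$\hat y_{jk}=\sum_{i<K}\phi_j(i)\Big[Y^\circ_{(k-1)K+i}-\big(1-\tfrac iK\big)\bar Y^{k-1}-\tfrac iK\bar Y^k\Big],\qquad z_{jk}=\frac{\hat y_{jk}^2-\hat\gamma}{\lambda_j}.$$
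Let $\tilde c_k$ be the mean of $z_{jk}$ over $j\le M$. Let $\bar c_k$ be their mean over all $j$, with weights proportional to $(\tilde c_k+\hat\gamma/\lambda_j)^{-2}$.

(iii) *Leverage and volatility of volatility.* Take $\lfloor L^4\rfloor$ consecutive increments of $(\bar Y^l,\tilde c_l)$, each spanning $\lfloor L^6\rfloor$ blocks. Start at $l=k$ and move toward the middle of the sample. Let $\hat a$ be their realized covariance matrix divided by the time spanned. Put $\hat\beta_k=\hat a_{12}/\hat a_{11}$ and $\hat q_k=\hat a_{22}-\hat a_{12}^2/\hat a_{11}$. The quantities $\hat\gamma,\tilde c_k,\hat a_{11},\hat q_k$ are clipped to $[1/n,n]$ when computed.

(iv) *Smoothing.* Put $\hat b_k=n^{-1/4}(8\tilde c_k^{3/2}\hat\gamma^{1/2}/\hat q_k)^{1/2}$ and $\hat V_k=\hat q_k\hat b_k/2$. For $2\le k,l<m$, let $\hat p_{kl}$ be proportional to $e^{-|s_l-s_k|/\hat b_k}$, with $\sum_l\hat p_{kl}=1$. Define
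$$\hat c_k=\sum_l\hat p_{kl}\big[\bar c_l+\hat\beta_k(\bar Y^k-\bar Y^l)\big],\qquad \hat C_{kl}=\sqrt{\hat V_k\hat V_l}\,\exp\Big(-\sum_{k\wedge l<i\le k\vee l}\ell/\hat b_i\Big).$$

The matrix $\hat C$ is the covariance of a first-order autoregression. We regard sequences indexed by $k$ as functions of time that are constant on blocks. Let $\mathcal T_n=[n^{-1/5},1-n^{-1/5}]$.

**Theorem 2.2.** *Under Assumptions 2 and 3, an extension of the probability space carries a vector $G$ whose conditional law given $\mathcal Y_n$ is $N(0,\hat C)$ and for which*
$$\sup_{t\in\mathcal T_n}|c_t-\hat c_t-G_t|=o_P\big(n^{-1/8-1/120}\big).$$
*Moreover, $n^{1/4}\hat V_t-\sqrt{2q_t}\,c_t^{3/4}\gamma^{1/4}\to0$ in probability, uniformly on $\mathcal T_n$.*

**Remark 2.3.** The bandwidth $\hat b_k$ has the form of the optimal local bandwidth of Figueroa-López and Wu (2024), with $\tilde\sigma^2$ replaced by $\tilde\sigma^2(1-\rho^2)$. The auxiliary exponents were chosen to shorten the proof and are not recommendations for finite samples.

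## 3. An Application: Drawing Paths and Making Inference on Them

### 3.1 Drawing from the conditional law

**Corollary 3.1.** *Under Assumption 1, fix an integer $\mathsf m$. Draw $\mathsf m$ independent paths from $\nu_n$, and select one with probability proportional to $e^{F_n}$. The conditional law $\Pi_n^{\mathsf m}$ of the selected path satisfies*
$$\|\Pi_n^{\mathsf m}-\Pi_n\|_{TV}\le\tfrac12\sqrt{(e^{\varkappa^2}-1)/\mathsf m}+o_P(1).$$

The bound applies to all measurable functionals at once, including integrals, occupation times, local times and passage times. No continuity or normalization of the functional is needed.

### 3.2 Bands and extremes without a model

**Corollary 3.2.** *Under Assumptions 2 and 3, uniformly over all functions $h_-,h_+:\mathcal T_n\to[-\infty,\infty]$,*
$$\mathbb P(h_-\le c\le h_+\text{ on }\mathcal T_n\mid\mathcal Y_n)-\mathbb P(h_-\le\hat c+G\le h_+\text{ on }\mathcal T_n\mid\mathcal Y_n)\longrightarrow0$$
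*in probability. Among data-dependent bands with a given width function, the band centered at $\hat c$ has the largest conditional coverage, up to $o_P(1)$.*

Simulating $G$ therefore gives asymptotically exact simultaneous bands and intervals for $\max_{\mathcal T_n}c$. Because the statement is conditional, pointwise intervals also remain valid at times chosen from the data (compare Dawid, 1994).

## 4. Conclusions

In the models considered here, exponential kernel smoothing gives the center of the conditional law of the volatility path. That law is Gaussian to first order in the supremum norm. In total variation, for one factor and no leverage, a single cubic term remains, and (2.1) gives its size. We have not obtained the total variation limit with leverage, or either theorem with jumps.

## Appendix A. Proof of Theorem 2.1

Let $Q$ be the law under which $x$ follows $\mathbb W$ conditioned to stay in $\mathcal I$, and $X=\int\sqrt{g(x)}\,dW$ with $W$ independent of $x$. We work under $Q$ until Section A.6. Fix a compact subinterval of $\mathcal I$ that contains the path with probability close to one, and work on that event. Constants may depend on the subinterval. We write $\tilde O(u)$ for a quantity bounded by $u(\log n)^C$. Recall that $N=r^{-4}$ and $b=r^2$.

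For functions $h,u$ and signed measures $f$ on $[0,1]$, put
$$\|h\|_H^2=\int(\dot h^2+Nh^2),\qquad \|u\|_\sharp=\|u\|_\infty+b\|\dot u\|_\infty,\qquad \|f\|_\flat=\sup_U|f(U)|,$$
where $U$ ranges over intervals of length at most $b$. Then $\|h\|_2\le r^2\|h\|_H$ and $\|h\|_\infty\le Cr\|h\|_H$. Integration by parts on such intervals gives
$$\Big|\int\phi\,df\Big|\le C\|f\|_\flat\big(\|\phi\|_1/b+\|\dot\phi\|_1\big),\qquad \|uf\|_\flat\le C\|u\|_\sharp\|f\|_\flat . \tag{A.1}$$

### A.1 Estimates for the data

The first derivative of $S_t(v)$ in the direction of the constant function $1$ is $-D_t(v)$. The second is
$$E_t(v)=n\big[(R^2Z)_i^2+2(RZ)_i(R^3Z)_i-(R^3)_{ii}\big].$$

**Lemma A.1.** *The following hold outside an event of vanishing probability.*

*(i) $\|\tilde x-x\|_\infty+b\|\dot{\tilde x}\|_\infty=\tilde O(r)$. The increments of $x$ and $\tilde x$ over $[s,t]$ are $\tilde O((|t-s|+1/N)^{1/2})$.*

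*(ii) Uniformly in $t$ and in $\|v-\tilde c\|_\infty=\tilde O(r)$, we have $S_t(v)=\tilde O(N)$. Each of its first three derivatives in $v$ is integration against a kernel of absolute mass $\tilde O(N)$. All but $O(n^{-10})$ of that mass lies within distance $\tilde O(1/N)$ of $t$.*

*(iii) At $v=\tilde c$, the functions $S$, $D-N\iota(\tilde c)$ and $E-\upsilon N\iota(\tilde c)/\tilde c$ have $\flat$-norm $\tilde O(1/r)$.*

*Proof.* (i) Given $x$, the $z_j$ are 1-dependent and uniformly subexponential, and their means are local averages of $c$. Each cell contains of the order of $r^{-2}$ of them. Bernstein's inequality and Lévy's modulus of continuity give the bounds.

(ii) The matrix $R(v)^{-1}$ has nonpositive off-diagonal entries and row sums at least $\min v$. Hence $R(v)$ has nonnegative entries, decreasing in $v$, and row sums at most $1/\min v$. For constant $v$, the method of images expresses it through the convolution on $\mathbb Z$ with symbol $(v+4n\gamma\sin^2(\omega/2))^{-1}$. This gives
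$$0\le R(v)_{ij}\le Ck^{-1}e^{-|i-j|/(Ck)}. \tag{A.2}$$
Given $x$, the vector $R(c)Z$ is $N(0,R(c))$, so its entries are $\tilde O(k^{-1/2})$. The identity $R(v)Z=R(c)Z-R(v)\operatorname{diag}(\bar v-\bar c)R(c)Z$ extends this bound to all the $v$ considered. Differentiating $R$ in a direction $u$ produces $-R\operatorname{diag}(\bar u)R$. The assertion follows from (A.2) and $n/k\asymp N$.

(iii) First take $v=c$ and condition on $x$. The three functions $S,D,E$ are Gaussian quadratic forms, with means $0$, $\frac n2(R^2)_{ii}$ and $2n(R^3)_{ii}$. By (A.2), their covariances at times $s,t$ are at most $CN^2e^{-N|t-s|/C}$. A centered integral over an interval of length at most $b$ thus has variance at most $CNb=Cr^{-2}$. Gaussian chaos tails and a union bound over intervals with endpoints $t_i$ give $\tilde O(1/r)$.

To compute the means, freeze $c$ at $c_t$. By the resolvent identity, the relative error is $\tilde O(N^{-1/2})$. Outside boundary layers of length $\tilde O(1/N)$, we can then replace $(R^p)_{ii}$ by
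$$\frac1{2\pi}\int_{-\pi}^\pi\big(c_t+4n\gamma\sin^2(\omega/2)\big)^{-p}d\omega .$$
If $\gamma=0$, this is $c_t^{-p}$. If $\gamma>0$, it equals $(4c_t^{3/2}\sqrt{n\gamma})^{-1}$ for $p=2$ and $3(16c_t^{5/2}\sqrt{n\gamma})^{-1}$ for $p=3$, with relative error $O(1/n)$. The means are therefore $N\iota$ and $\upsilon N\iota/c_t$ to the required accuracy.

By (ii), passing from $c$ to $\tilde c$ changes each function by $\tilde O(Nr)$ pointwise. The change in $\flat$-norm is $\tilde O(Nrb)=\tilde O(1/r)$. ∎

### A.2 The log-likelihood is locally cubic

Up to a constant, the log-likelihood of a path $y$ is
$$\mathcal L(y)=\tfrac12\log\det R(g(y))-\tfrac12Z^\top R(g(y))Z,$$
and $\mathcal L'(y)h=\int S_t(g(y))g'(y_t)h_t\,dt$. For a sufficiently large $C_0$, define the closed convex set
$$\mathcal B=\Big\{y:\ \|y-\tilde x\|_\infty\le r(\log n)^{C_0},\ \ |y_t-y_s|\le(\log n)^{C_0}\big(|t-s|+\tfrac1N\big)^{1/2}\ \text{ for all }s,t\Big\}.$$
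Since $x\in\mathcal B$ with probability tending to one, Markov's inequality gives $\Pi_n(\mathcal B)\to1$ in probability. From now on we fix a sequence of data sets for which this limit holds and the bounds of Lemma A.1 that involve only the data are satisfied.

**Lemma A.2.** *Let $\mathcal R(y)=\mathcal L(y)-\int(A\delta-\frac12J\delta^2+\frac16T\delta^3)$, where $\delta=y-\tilde x$. Uniformly on $\mathcal B$,*
$$|\mathcal R'(y)h|\le\tilde O(N^{-1/8})\|h\|_H .$$

*Proof.* Let $\|h\|_H=1$, so that $\|h\|_1\le N^{-1/2}$. Put $u=g(y)-\tilde c$. Let $\mathcal K(t,s)$ be the kernel of the first derivative of $S_t$ at $\tilde c$. It is symmetric, being a Hessian, and $\int\mathcal K(t,s)ds=-D_t$. Lemma A.1(ii) and the modulus of continuity of $u$ give
$$S_t(g(y))=S_t-D_tu_t+\tfrac12E_tu_t^2+w_t+\tilde O(Nr^3),\qquad w_t=\int\mathcal K(t,s)(u_s-u_t)\,ds .$$
The remainder contributes $\tilde O(r)$ to $\mathcal L'(y)h$.

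We have $w_t=\tilde O(N^{1/2})$. In the term containing $w$, replacing $g'(y)$ by $g'(\tilde x)$ therefore costs $\tilde O(r)$. The function $\phi=g'(\tilde x)h$ has $\|\dot\phi\|_1\le C$. By symmetry,
$$\int w_t\phi_t\,dt=\frac12\iint\mathcal K(t,s)(u_s-u_t)(\phi_t-\phi_s)\,ds\,dt=\tilde O\big(N\cdot N^{-1/2}\cdot N^{-1}\big).$$
Expanding the other terms in $\delta$ yields
$$\mathcal L'(y)h=\int\big(A-J\delta+\tfrac12\tilde T\delta^2\big)h+\tilde O(r),\qquad \tilde T=Eg'^3-3Dg'g''+Sg''' .$$

By Lemma A.1 and (A.1), $\tilde T-T$ is $\tilde O(N)$ pointwise and $\tilde O(1/r)$ in $\flat$-norm. Let $\delta^\circ$ interpolate $\delta$ linearly at a mesh of order $N^{-3/4}$. Then $\|\delta^2-(\delta^\circ)^2\|_\infty=\tilde O(N^{-5/8})$, so replacing $\delta$ by $\delta^\circ$ in $\int(\tilde T-T)\delta^2h$ costs $\tilde O(N^{-1/8})$. For $\phi=(\delta^\circ)^2h$ we have $\|\phi\|_1/b+\|\dot\phi\|_1=\tilde O(N^{-3/8})$. Now (A.1) bounds the remaining integral by $\tilde O(N^{-1/8})$. ∎

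### A.3 The Gaussian approximation

Let $\lambda_t=\sqrt{I_t}\asymp1/b$. Let $\Gamma_t(s)$ be the Neumann Green function of $-\partial_s^2+\lambda_t^2$ on $[0,1]$, with pole at $t$. It is the sum of $(2\lambda_t)^{-1}e^{-\lambda_t|t-s|}$ and its reflections.

**Lemma A.3.** *Suppose $\|P-I\|_\flat=\tilde O(1/r)$, and put $\mathcal E_P(u,h)=u_0h_0+\int(\dot u\dot h+Puh)$. Then $\mathcal E_P(h,h)\asymp\|h\|_H^2$. If $\mathcal E_P(u,h)=\int h\,df$ for all $h$, then*
$$\|u\|_\sharp\le Cb\|f\|_\flat,\qquad u_t=\int\Gamma_t\,df+\tilde O(r)\|u\|_\sharp .$$

*Proof.* By (A.1), $|\int(P-I)h^2|\le\tilde O(r)\|h\|_H^2$. This proves the equivalence of norms. Taking $h=\Gamma_t$ gives
$$u_t=\int\Gamma_t\,df+\int\Gamma_t(s)(I_t-P_s)u_s\,ds-\Gamma_t(0)u_0 .$$
The first term is at most $Cb\|f\|_\flat$. The others are $\tilde O(r)\|u\|_\sharp$, by (A.1) and $|I_t-I_s|=\tilde O(N|t-s|/r)$.

On an interval of length $b$, the equation bounds the oscillation of $\dot u$ by $\|f\|_\flat+\|Pu\|_\flat$. The mean of $\dot u$ there is at most $2\|u\|_\infty/b$. Hence
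$$b\|\dot u\|_\infty\le C\|u\|_\infty+b\|f\|_\flat+\tilde O(r)\|u\|_\sharp .$$
Combine the two bounds and absorb the terms $\tilde O(r)\|u\|_\sharp$. ∎

The function $e$ solves the equation with $P=I$ and right side $\int Ah-\int\dot{\tilde x}\dot h-\tilde x_0h_0$. This right side is a measure of $\flat$-norm $\tilde O(1/r)$. Thus $\|e\|_\sharp=\tilde O(r)$, and the lemma also applies to $P=J-Te$.

Write the mean of $\nu_n$ as $\hat x+d$. Then $d$ solves the equation with $P=J-Te$ and
$$f=\tfrac12T(V-e^2)+(I-P)e,\qquad \|f\|_\flat=\tilde O(1).$$
Taking instead a point mass for $f$ gives the covariance $\mathsf C$ of $\nu_n$. We obtain
$$\|d\|_\sharp=\tilde O(r^2),\qquad \mathsf C(t,s)=\Gamma_t(s)+\tilde O(r^3),\qquad \|\mathsf C(t,t)-V_t\|_{2}=\tilde O(r^3). \tag{A.3}$$
The Cameron–Martin norm of $\nu_n$ is equivalent to $\|\cdot\|_H$. Consequently,
$$\sup|\mathsf C|\le Cr^2,\qquad \|\mathsf C\|_{op}\le Cr^4,\qquad \|\mathsf C\|_{HS}^2\le\|\mathsf C\|_{op}\operatorname{tr}\mathsf C\le Cr^6, \tag{A.4}$$
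and increments over $[s,t]$ have variance at most $C|t-s|$. Gaussian maximal inequalities now give $\nu_n(\mathcal B)\to1$, provided $C_0$ is large.

The map $y\mapsto\|y-\hat x\|_4$ has $\nu_n$-mean $O(r)$ and Lipschitz constant $O(r^{3/2})$ along $H$. By Gaussian concentration, for a large $C_1$,
$$\nu_n(\|y-\hat x\|_4>C_1r)\le e^{-1/r}. \tag{A.5}$$

### A.4 The cubic term

Put $\varkappa_n^2=\frac1{72}\int(T/I)^2$. It is bounded, and it converges in probability to (2.1) because $g'=a(c)$ and $g''/g'=a'(c)$. Passing to a subsequence of our fixed data sets, we assume that $\varkappa_n\to\varkappa$.

**Lemma A.4.** *Under $\nu_n$, $F_n$ converges in law to $N(0,\varkappa^2)$. It is asymptotically independent of any $L^2$-bounded sequence $\Psi_n$ in the sum of the Wiener chaoses of orders at most two.*

*Proof.* Let $U=y-\hat x-d$ and $V^*_t=\mathsf C(t,t)$. The variable $F^*=\frac16\int T(U^3-3V^*U)$ is in the third chaos; call its kernel $\mathsf f$. We have
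$$F_n-F^*=\frac16\int T\big[3d(U^2-V^*)+3(V^*-V+d^2)U+3d(V^*-V)+d^3\big].$$
By (A.3), (A.4) and $|T|\le Cr^{-4}$, this is $\tilde O(r)$ in $L^2(\nu_n)$.

Next, $\operatorname{Var}F^*=\frac16\iint T_sT_t\mathsf C(t,s)^3$. Replacing $\mathsf C$ by $\Gamma$ costs $\tilde O(r^{-8}r^3r^6)=\tilde O(r)$. Away from the endpoints, $\int\Gamma_t^3\sim1/(12I_t^2)$, and $T$ is nearly constant at scale $b$. Hence $\operatorname{Var}F^*\to\varkappa^2$.

Let $\mathsf C_2$ be the operator with kernel $\mathsf C(t,s)^2$. The contractions $\mathsf f\otimes_1\mathsf f$ and $\mathsf f\otimes_2\mathsf f$ both have squared norm proportional to
$$\operatorname{tr}\big[(T\mathsf CT\mathsf C_2)^2\big]\le\|T\|_\infty^4\|\mathsf C\|_{op}^2\|\mathsf C_2\|_{HS}^2\le Cr^2 .$$

We finish with the contraction argument of Nualart and Peccati (2005) and Nourdin and Rosiński (2014). Let $\nabla$ be the Malliavin derivative. The product formula gives $\|\nabla F^*\|^2\to3\varkappa^2$ in $L^2$. For a kernel $\mathsf g$ of order $p\le2$ and $1\le j\le p$,
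$$\|\mathsf f\otimes_j\mathsf g\|^2\le\|\mathsf f\otimes_{3-j}\mathsf f\|\,\|\mathsf g\|^2 .$$
Thus $\langle\nabla F^*,\nabla\Psi_n\rangle\to0$ in $L^2$. Gaussian integration by parts shows that $\varphi_n(\theta,\theta')=\mathbb Ee^{i\theta F^*+i\theta'\Psi_n}$ satisfies $\partial_\theta\varphi_n=-\theta\varkappa^2\varphi_n+o(1)$, locally uniformly. Therefore $\varphi_n(\theta,\theta')=e^{-\theta^2\varkappa^2/2}\varphi_n(0,\theta')+o(1)$. ∎

### A.5 The likelihood ratio and the nearest Gaussian law

A Gaussian law conditioned on a closed convex set satisfies the Gaussian logarithmic Sobolev inequality (Feyel and Üstünel, 2000). By Herbst's argument, if a $C^1$ function $\mathsf h$ has Cameron–Martin gradient at most $\Lambda_0$ on that set, then under the conditioned law
$$\mathbb E\,e^{\theta(\mathsf h-\mathbb E\mathsf h)}\le e^{\theta^2\Lambda_0^2/2},\qquad\theta\in\mathbb R. \tag{A.6}$$

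The definitions of $\nu_n$ and $F_n$ give the exact identity $d\Pi_n\propto e^{F_n+\mathcal R}d\nu_n$ on $\mathcal B$. Moreover,
$$|F_n'(y)h|\le Cr^{-2}\big(\|y-\hat x\|_4^2+r^2\big)\|h\|_H .$$
On $\mathcal B$, the gradient of $F_n+\mathcal R$ is thus $\tilde O(1)$. By (A.6) and Jensen's inequality, the density of $\Pi_n(\cdot\mid\mathcal B)$ with respect to $\nu_n(\cdot\mid\mathcal B)$ has $L^2$-norm at most $e^{\tilde O(1)}$. Cauchy–Schwarz and (A.5) then show that both $\Pi_n$ and $\nu_n$ give probability tending to one to the convex set
$$\mathcal B'=\mathcal B\cap\{\|y-\hat x\|_4\le C_1r\}.$$

On $\mathcal B'$ the gradient of $F_n+\mathcal R$ is $O(1)$. Applying (A.6) there shows that $\Lambda_n=d\Pi_n/d\nu_n$ is uniformly integrable. Applying it to $\mathcal R$, with Lemma A.2, shows that $\mathcal R$ is a constant plus $o_{\nu_n}(1)$. Hence $\log\Lambda_n=F_n-\kappa_n+o_{\nu_n}(1)$ for some constants $\kappa_n$. Since $\int\Lambda_nd\nu_n=1$, Lemma A.4 and uniform integrability force $\kappa_n\to\varkappa^2/2$. This proves (a). It also gives, for $\zeta\sim N(0,1)$,
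$$\|\Pi_n-\nu_n\|_{TV}\to\tfrac12\mathbb E\big|e^{\varkappa\zeta-\varkappa^2/2}-1\big|=2\Phi(\varkappa/2)-1 .$$

For the lower bound in (b), assume $\varkappa>0$ and let $\nu'_n$ be any Gaussian laws. Along a subsequence, one of two cases occurs.

In the first case, the Hellinger affinity of $\nu_n$ and $\nu_n'$ tends to zero. Uniform integrability of $\Lambda_n$ then gives $\|\Pi_n-\nu'_n\|_{TV}\to1$.

In the second case, the affinity is bounded below. By the Feldman–Hájek theorem, there are coordinates in which $\nu_n=\bigotimes N(0,1)$ and $\nu'_n=\bigotimes N(m_j,v_j)$. The affinity is
$$\prod_j\Big(\frac{2\sqrt{v_j}}{1+v_j}\Big)^{1/2}e^{-m_j^2/(4(1+v_j))}.$$
The $v_j$ therefore lie in a fixed compact subset of $(0,\infty)$, and $\sum_j[m_j^2+(v_j-1)^2]$ is bounded. It follows that $d\nu'_n/d\nu_n$ is bounded in $L^{1+\eta}$ for some $\eta>0$. Its logarithm is an $L^2$-bounded element of the chaoses of orders at most two. By Lemma A.4, $F_n$ still has the limit $N(0,\varkappa^2)$ under $\nu'_n$. Under $\Pi_n$, its limit is $N(\varkappa^2,\varkappa^2)$. The probabilities of $\{F_n>\varkappa^2/2\}$ under the two laws thus differ by $2\Phi(\varkappa/2)-1+o(1)$. This proves (b) under $Q$.

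### A.6 General drifts

A Brownian motion plus an a.s. square integrable drift has a law absolutely continuous with respect to Wiener measure (Liptser and Shiryaev, 2001, Chapter 7). Apply this to $(x,\int dX/\sqrt{g(x)})$, conditionally on $x_0$. Under Assumption 1, the law of $(x,X)$ then has a density $\mathsf D$ with respect to $Q$.

Approximate $\mathsf D$ in $L^1(Q)$ by bounded continuous functions of finitely many values of $(x,X)$. These values are consistently estimated from the data. Hence there are $\mathcal Y_n$-measurable probability densities $\mathsf D_n\to\mathsf D$ in $L^1(Q)$. The laws $\mathsf D_nQ$ and $Q$ have the same conditional law given $\mathcal Y_n$. The expected total variation distance between the conditional laws under $\mathsf DQ$ and under $Q$ therefore tends to zero.

This transfers (b). It also transfers (a), because $\log\Lambda_n$ is bounded in $\nu_n$-probability. ∎

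### A.7 Proof of Corollary 3.1

By Theorem 2.1(a), replacing the weights $e^{F_n}$ by $\Lambda_n$ changes the law of the selected path by $o_P(1)$. Let $\bar\Lambda$ be the mean of the $\mathsf m$ weights $\Lambda^{(i)}$. The draws and the selected index $i$ have joint density $\Lambda^{(i)}/(\mathsf m\bar\Lambda)$ with respect to $\nu_n^{\otimes\mathsf m}$ and counting measure. Under the density $\Lambda^{(i)}/\mathsf m$, the selected path has law exactly $\Pi_n$. The total variation distance between these two joint laws is $\frac12\mathbb E|\bar\Lambda-1|$. Pass to the log-normal limit by uniform integrability, and apply Cauchy–Schwarz. ∎

## Appendix B. Proof of Theorem 2.2

Notation is that of Section 2.2, and auxiliary letters are local to this appendix. Until Section B.5 we assume that the drift is zero, $\xi_0$ is bounded, and $\Sigma$ is lower triangular and defined on all of $[0,1]\times\mathbb R^d$. We also assume that $\Sigma$, its derivatives and its inverse are bounded. We do not assume $q>0$. Call this law $Q$, and write $\sigma=\Sigma_{11}=\sqrt c$.

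We write $U\prec u$, or $U=O_\prec(u)$, if $\|U\|_{L^p}\le C_{p,\eta}n^\eta u$ for all $p$ and $\eta>0$, uniformly in the indices. This relation is preserved by products, conditional expectations, and maxima over polynomially many indices. All our statistics have polynomially bounded moments, so events whose probability is smaller than every power of $n^{-1}$ can be discarded. We shall use
$$\ell\asymp L^{-14},\qquad M\asymp L^{12},\qquad n^{-1/4}=L^{-13},\qquad M\sqrt\ell\asymp L^5,\qquad \lambda_j\asymp M^2/j^2 .$$

The bound on $\psi'$ implies that $f$ and $f'$ are bounded. Put $e_i=\gamma\psi(\epsilon_i)$. These variables are centered, with variance $\gamma$.

### B.1 The preliminary estimators

**Lemma B.1.** *We have $\hat\gamma-\gamma\prec\sqrt\ell$ and $\bar\mu:=\int\hat\varphi f\prec n^{-1/4}$. For deterministic weights $|u_i|\le CK^{-1/2}$ on a block $k\ge2$,*
$$\sum_iu_i\big(Y_i^\circ-\bar\mu-X_{t_i}-e_i\big)\prec\sqrt\ell .$$

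*Proof.* Put $\delta_i=X_{t_i}-\bar Y_i$. Then $\delta_i\prec n^{-1/4}$, and $\epsilon_i$ is independent of $\xi$ and the earlier noise, which determine $\delta_i$. The average $\mathbb E_0\delta_i$ is a linear form in the noise, with coefficients $O(1/K)$, plus one in the price increments, with coefficients $O(\sqrt n/K)$. Thus $\mathbb E_0\delta_i\prec K^{-1/2}$.

Let $\mathsf F$ be the distribution function of the noise. Burkholder's inequality and Taylor's formula give, for each $z$,
$$\mathbb E_01\{\hat\epsilon_i\le z\}=\mathbb E_0\mathsf F(z-\delta_i)+O_\prec(K^{-1/2})=\mathsf F(z)+O_\prec(K^{-1/2}).$$
Integrate over $|z|\le n^\eta$ and use the moment assumption for the tails. This yields $\mathbb E_0h(\hat\epsilon_i)-\int hf\prec K^{-1/2}$, uniformly over $h$ with $|h'(z)|\le(\log n)^3(1+|z|)$.

Since $\int(h^2-2h')f=\int(h-\psi)^2f-1/\gamma$, it follows that $\|\hat\psi-\psi\|_{L^2(f)}\prec K^{-1/4}$. Therefore
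$$\hat\gamma-\gamma\prec K^{-1/4},\qquad \|\hat\varphi-\gamma\psi\|_{L^2(f)}\prec K^{-1/4},\qquad |\bar\mu|+\Big|\int\hat\varphi'f-1\Big|\prec K^{-1/2}.$$
For $i>K$, a Taylor expansion gives
$$Y_i^\circ-\bar\mu-X_{t_i}-e_i=(\hat\varphi-\bar\mu-\gamma\psi)(\epsilon_i)+\delta_i\Big(\hat\varphi'(\epsilon_i)-\int\hat\varphi'f\Big)+O_\prec(n^{-1/2}).$$
The first two terms are martingale differences. Rosenthal's inequality bounds the weighted sum by $O_\prec(K^{-1/4}+n^{-1/4}+\sqrt{K/n})=O_\prec(\sqrt\ell)$. ∎

Fix a block $(s,s+\ell]$, number its observations from its left endpoint, and write $c=c_s$. Define
$$x(i)=X_{s+i/n}-X_s-\tfrac iK(X_{s+\ell}-X_s),\qquad \alpha_j=\frac{c\lambda_j}{c\lambda_j+\gamma}\asymp1\wedge\lambda_j .$$
Let $x_j$ and $e_j$ be the coefficients of $x(\cdot)$ and of the transformed noise in the orthonormal basis $(\phi_j)$. Define $y_j$ like $\hat y_{jk}$, with $Y^\circ-\bar\mu$ in place of $Y^\circ$ and the true endpoint prices in place of $\bar Y^{k-1},\bar Y^k$. By Lemma B.1, $y_j=x_j+e_j+O_\prec(\sqrt\ell)$.

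Let $\varphi_j(t)$ interpolate $\phi_j$ linearly and vanish at the endpoints. Summation by parts gives
$$x_j=\lambda_j\int\dot\varphi_j\,dX,\qquad \int\dot\varphi_j\dot\varphi_{j'}=1\{j=j'\}/\lambda_j .$$
Consequently, with $y_j^0=\lambda_j\sigma_s\int\dot\varphi_j\,dW^1+e_j$,
$$y_j-y_j^0\prec\sqrt\ell\,\big(1+\sqrt{\lambda_j}\big). \tag{B.1}$$

Given $\mathcal F_s$, the variables $y_j^0/\sqrt{c\lambda_j+\gamma}$ are orthonormal linear forms in independent standardized variables with bounded moments. By Whittle's (1960) inequality, the $L^p$-norm of a centered quadratic form in them is at most $C_p$ times the Hilbert–Schmidt norm of its matrix. We also use $\sum_j\alpha_j\le CM$ and $\sum_j\sqrt{\lambda_j}\prec M$.

**Lemma B.2.** *Let $\omega_j=\frac12(c+\gamma/\lambda_j)^{-2}$ and $U_k=\sum_j\omega_j\big((y_j^2-\gamma)/\lambda_j-c\big)$. Then $U_k\prec\sqrt M$ and, with $\iota(c)=(8\gamma^{1/2}c^{3/2})^{-1}$,*
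$$U_k=M\iota(c)(\bar c_k-c_{s_k})+O_\prec(M\sqrt\ell).$$
*Moreover, $\tilde c_k-c_{s_k}\prec M^{-1/2}$ and $|\hat q_k-q_{s_k}|+|\hat\beta_k-\beta_{s_k}|\prec L^{-2}$.*

*Proof.* For $\mathcal F_s$-measurable weights $|w_j|\le C\alpha_j^2$, we claim that
$$\sum_jw_j(z_{jk}-c)=\sum_jw_j\Big(\frac{y_j^2-\gamma}{\lambda_j}-c\Big)+O_\prec(M\sqrt\ell)\prec\sqrt M. \tag{B.2}$$
The last bound follows from (B.1) and Whittle's inequality, since $M\sqrt\ell\le C\sqrt M$. Replacing $\hat\gamma$ by $\gamma$ costs $O_\prec(M\sqrt\ell)$.

The difference $\hat y_{jk}-y_j$ is a sum of two terms $\zeta a_j$. Here $\zeta\prec1$ does not depend on $j$, and $a_j$ is deterministic with $|a_j|\le C\sqrt{\lambda_j/M}$. The squares of these terms contribute $O_\prec(1)$. For the cross terms, $\sum_jw_ja_jy_j^0/\lambda_j$ has bounded conditional variance, and the error from (B.1) is $O_\prec(\sqrt{M\ell})$. This proves (B.2).

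Taking $w_j=1\{j\le M\}$ gives the bound for $\tilde c_k$. Next, expand $\sum_j\omega_j(z_{jk}-c)$ in the two parameters of $\omega_j$, from $(c,\gamma)$ to $(\tilde c_k,\hat\gamma)$. Its gradient at $(c,\gamma)$ is $O_\prec(\sqrt M)$ by (B.2). Its Hessian is $O_\prec(M)$ nearby, since $z_{jk}-c\prec1/\alpha_j$. The change is therefore $O_\prec(1)$. A Riemann sum gives $\sum_j\omega_j=M\iota(c)+O(1)$, and the formula for $U_k$ follows.

Finally, $\hat a$ has three errors. Using estimated levels costs $M^{-1/2}(L^6\ell)^{-1/2}$, sampling costs $(L^4)^{-1/2}$, and variation over the window costs $(L^{10}\ell)^{1/2}$. Each is of order $L^{-2}$. ∎

### B.2 Integration by parts with the data held fixed

Let $\eta_k$ be standard normal variables, independent of each other and of everything else. Put
$$\chi_k=c_{s_k}+\sqrt\ell\,\eta_k,\qquad \mathcal H=\sigma(Y,\eta,\xi_{s_0},\dots,\xi_{s_m}).$$

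Let $\varphi$ be a Lipschitz function vanishing outside one block or two adjacent blocks starting at $s$. Let $v$ be a bounded $\mathcal F_s$-measurable vector, and let $\mathsf J_t$ be the derivative of the stochastic flow from time $s$. Put $Z_t=\varphi(t)\mathsf J_tv$. Consider $\Psi=\Psi(\xi_{t_0},\dots,\xi_{t_n},Y,\eta)$, continuously differentiable in the $\xi$-arguments, with polynomial bounds. Write $\mathcal D\Psi=\sum_i\nabla_{\xi_{t_i}}\Psi\cdot Z_{t_i}$. Then
$$\mathbb E\,\mathcal D\Psi=\mathbb E[\Psi\,\mathsf s],\qquad \mathsf s=\int\dot\varphi\,(\Sigma^{-1}\mathsf Jv)\cdot d\mathbf W-\gamma^{-1}\sum_iZ^1_{t_i}e_i. \tag{B.3}$$

To see this, note that the Malliavin derivative of $\xi_t$ in the adapted direction $\dot\varphi\,\Sigma^{-1}\mathsf Jv$ is $Z_t$. Apply the duality between this derivative and the Itô integral (Nualart, 2006, Sections 1.3 and 2.2) to $\Psi(\xi,\mathbf y,\eta)\prod_if(\mathbf y_i-X_{t_i})$, and integrate over $\mathbf y\in\mathbb R^n$.

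**Lemma B.3.** *On each block, $\mathbb E[e_j\mid\mathcal H]\prec j/M+\sqrt\ell$, and*
$$\mathbb E[x_je_{j'}\mid\mathcal H]=\alpha_j(1-\alpha_{j'})y_jy_{j'}-\gamma\alpha_j1\{j=j'\}+O_\prec\big(\sqrt{\ell\lambda_j}\big).$$

*Proof.* Use (B.3) with $\varphi=\varphi_j$ and with $v$ equal to the first column of $\Sigma(s,\xi_s)$ divided by $\sigma_s$. This perturbation leaves the generators of $\mathcal H$ fixed. Put $u_j=x_j-\alpha_jy_j$, so that $u_j\prec\sqrt{\alpha_j}$. Freezing the coefficients at $s$ gives
$$\mathsf s=\frac{x_j}{c\lambda_j}-\frac{e_j}\gamma+O_\prec\big(\sqrt{\ell/\alpha_j}\big)=\frac{u_j}{\gamma\alpha_j}+O_\prec\big(\sqrt{\ell/\alpha_j}\big),$$
and $\mathcal Du_{j'}=1\{j=j'\}+O_\prec(\sqrt\ell)$. Test (B.3) with functions of the generators of $\mathcal H$, and with their products with $u_{j'}$. We obtain
$$\mathbb E[u_j\mid\mathcal H]\prec\sqrt{\ell\alpha_j},\qquad \mathbb E[u_ju_{j'}\mid\mathcal H]=\gamma\alpha_j1\{j=j'\}+O_\prec\big(\sqrt{\ell\alpha_j}\big).$$
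Now substitute $x_j=\alpha_jy_j+u_j$ and $e_{j'}=(1-\alpha_{j'})y_{j'}-u_{j'}+O_\prec(\sqrt\ell)$. The $y_j$ are $\mathcal H$-measurable, with $\alpha_jy_j\prec\sqrt{\lambda_j}$ and $(1-\alpha_j)y_j\prec1\wedge(j/M)$. ∎

### B.3 The score of the hidden path

To prepare for general drifts, let $Q_n$ have $Q$-density proportional to $e^\Upsilon$. Here $\Upsilon$ is a fixed bounded $C^1$ function, with bounded gradient, of finitely many of the $\xi_{s_k}$. This change preserves $\prec$ and conditional expectations given $\mathcal H$. Fix $q_0>0$, and write $\Delta_kU=U_{s_k}-U_{s_{k-1}}$.

**Lemma B.4.** *For $2\le k<m$ there are variables $S_k$, with polynomially bounded moments, such that*
$$\mathbb E_{Q_n}[\partial_kF(\chi)\mid\mathcal Y_n]=\mathbb E_{Q_n}[F(\chi)S_k\mid\mathcal Y_n]$$
*for every bounded $C^1$ function $F$ with bounded gradient. On $\{q_{s_{k-1}}\ge q_0\}$, with $q,\beta$ evaluated at $s_{k-1}$,*
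$$S_k=\frac{(\Delta_k-\Delta_{k+1})(c-\beta X)}{q\ell}-U_k-(O_k-O_{k+1})+O_\prec(M\sqrt\ell), \tag{B.4}$$
*where $O_k\prec\sqrt M$.*

*Proof.* Let $s=s_{k-1}$. Let $h$ be the tent function on $[s_{k-1},s_{k+1}]$ with $h(s_k)=1$. Regard $c$ as a function of $(t,\xi)$, and define at time $s$
$$\mathsf n=\nabla c-\beta(1,0,\dots,0)^\top,\qquad w=\frac{\Sigma\Sigma^\top\mathsf n}{q\vee q_0}.$$
Then $w^1=0$, and $\nabla c\cdot w=1$ when $q\ge q_0$. Let $(\mathcal D_1,\mathsf s_1)$ be given by (B.3) with $(h,w)$. Let $(\mathcal D_2,\mathsf s_2)$ be given by $(h,v)$, with $v$ as in Lemma B.3. Put $\tau=\Delta_kX/(2c_s)$ and $\mathcal D=\mathcal D_1-\tau\mathcal D_2$.

Apply (B.3) for $\mathcal D_1$ to $\Psi=F(\chi)\Psi_0(Y)e^\Upsilon$, with $\Psi_0$ bounded, and for $\mathcal D_2$ to $\tau\Psi$. Then integrate by parts in $\eta_k$. This proves the required identity with
$$S_k=\mathbb E\Big[\mathsf s_1-\tau\mathsf s_2+\mathcal D_2\tau-\mathcal D\Upsilon+(1-\mathcal Dc_{s_k})\eta_k/\sqrt\ell\ \Big|\ \mathcal H\Big].$$

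Suppose now that $q_s\ge q_0$. The last three terms are $O_\prec(1)$, since $\mathcal Dc_{s_k}=1+O_\prec(\sqrt\ell)$. We have $\Sigma^{-1}w=\Sigma^\top\mathsf n/q$ at time $s$. The Itô integrals in $\mathsf s_1-\tau\mathsf s_2$ therefore equal the first term of (B.4), up to $O_\prec(1)$.

The equation for the flow gives $(\mathsf J_tw)^1=(X_t-X_s)/(2c_s)+O_\prec(\ell)$ and $(\mathsf J_tv)^1=1+O_\prec(\sqrt\ell)$. The noise is independent of $\xi$, and $\sqrt K\ell=M\sqrt\ell$. Hence the noise part of $\mathsf s_1-\tau\mathsf s_2$ is
$$-\frac1{2c_s\gamma}\sum_ih(t_i)(X_{t_i}-X_{s_k})e_i+O_\prec(M\sqrt\ell). \tag{B.5}$$

With $p(i)=\frac iK(1-\frac iK)$, the function $h(t)(X_t-X_{s_k})$ equals
$$\tfrac iKx(i)-p(i)\Delta_kX\ \text{ on block }k,\qquad \big(1-\tfrac iK\big)x(i)+p(i)\Delta_{k+1}X\ \text{ on block }k+1 .$$
The sine coefficients of $p$ are $O(\sqrt K/j^3)$. By Lemma B.3, the terms containing $p$ have conditional expectation $O_\prec(1+M\sqrt\ell)$.

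Let $H_{jj'}=\sum_i\frac iK\phi_j(i)\phi_{j'}(i)$. Symmetry gives $H_{jj}=1/2$. For $j\ne j'$, direct summation gives
$$H_{jj'}=\frac{(-1)^{j-j'}-1}{4K^2}\Big[\sin^{-2}\frac{\pi(j-j')}{2K}-\sin^{-2}\frac{\pi(j+j')}{2K}\Big],$$
so $|H_{jj'}|\le(j-j')^{-2}$. Lemma B.3 now yields
$$\frac1{2c\gamma}\,\mathbb E\Big[\sum_{j,j'}H_{jj'}x_je_{j'}\ \Big|\ \mathcal H\Big]=\tfrac12U_k+O_k'+O_\prec(M\sqrt\ell),$$
where
$$O'_k=\frac1{2c\gamma}\sum_{j\ne j'}H_{jj'}\alpha_j(1-\alpha_{j'})y_jy_{j'}.$$
On the next block, the weight $1-i/K$ gives $\frac12U_{k+1}-O'_{k+1}$ instead.

In standardized variables, the entries of the form $O_k'$ are at most
$$C|H_{jj'}|\,\alpha_j\sqrt{\frac{1-\alpha_{j'}}{1-\alpha_j}}\le\frac{C\alpha_j}{|j-j'|}.$$
Whittle's inequality and (B.1) give $O'_k\prec\sqrt M$. Replacing $c_s$ by $c_{s_k}$ in (B.5) on the second block therefore costs $O_\prec(\sqrt{M\ell})$. Taking $O_k=O'_k-\frac12U_k$ proves (B.4). ∎

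### B.4 From the score to the Gaussian law

Let $\mathcal A_n\in\mathcal Y_n$ be the event that $\hat\gamma$ and all $\tilde c_k,\hat q_k$ lie in $[2q_0,1/q_0]$, and that all $|\hat\beta_k|\le1/q_0$. By Lemma B.2, we may assume that all $q_{s_k}\ge q_0$ on $\mathcal A_n$. Let $\mathcal K$ index the blocks that meet $\mathcal T_n$.

**Lemma B.5.** *On $\mathcal A_n$, uniformly in $k\in\mathcal K$,*
$$\sum_l\hat C_{kl}S_l=\chi_k-\hat c_k+O_\prec(\sqrt\ell).$$

*Proof.* Freeze $q,\beta,\iota$ at $s_k$. Put $b=(q\sqrt n\,\iota)^{-1/2}$, $V=qb/2$ and $\vartheta=e^{-\ell/b}$. Only indices with $|l-k|\le L\log^2n$ matter, and these stay away from the endpoints. For them,
$$\hat C_{kl}=V\vartheta^{|l-k|}\big(1+O_\prec(L^{-2})\big).$$
We have $\sum_l\hat C_{kl}\le CL^{-12}$, and each term of (B.4) is $O_\prec(L^7)$. Thus relative errors of order $L^{-2}$ in $\hat C$ or in the coefficients cost $O_\prec(L^{-7})=O_\prec(\sqrt\ell)$. So does the remainder in (B.4). Summation by parts bounds the contribution of $O_l-O_{l+1}$ by $O_\prec(V\sqrt M)=O_\prec(\sqrt\ell)$.

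Let $p_l=\frac{1-\vartheta}{1+\vartheta}\vartheta^{|l-k|}$. Then
$$2\vartheta^{|l-k|}-\vartheta^{|l-k-1|}-\vartheta^{|l-k+1|}=(\vartheta^{-1}-\vartheta)\big(1\{l=k\}-p_l\big).$$
Since $\ell/b\asymp1/L$, we also have
$$\frac{V(\vartheta^{-1}-\vartheta)}{q\ell}=1+O(L^{-2}),\qquad V\vartheta^{|l-k|}M\iota=p_l\big(1+O(L^{-2})\big).$$
Use these identities in (B.4), together with Lemma B.2. Up to $O_\prec(\sqrt\ell)$, the sum equals
$$(c-\beta X)_{s_k}-\sum_lp_l(c-\beta X)_{s_l}-\sum_lp_l(\bar c_l-c_{s_l})=c_{s_k}-\sum_lp_l\big[\bar c_l+\beta(X_{s_k}-X_{s_l})\big].$$
In the relevant range, $\bar c_l-c_{s_k}$ and $X_{s_l}-X_{s_k}$ are $O_\prec(L^{-6})$. Replacing $p_l,\beta,X_{s_l},c_{s_k}$ by $\hat p_{kl},\hat\beta_k,\bar Y^l,\chi_k$ therefore costs $O_\prec(\sqrt\ell)$. ∎

Condition on the data, and restrict $\hat C$ to $\mathcal K$. Put $\zeta=(\chi_k-\hat c_k)_{k\in\mathcal K}$ and $\mathsf S=(\sum_l\hat C_{kl}S_l)_{k\in\mathcal K}$. Lemma B.4 says that $\mathbb E[\hat C\nabla F(\zeta)]=\mathbb E[F(\zeta)\mathsf S]$.

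Let $F$ be smooth, with bounded derivatives, and 1-Lipschitz for the maximum norm. With $G\sim N(0,\hat C)$, define $P_tF(z)=\mathbb EF(e^{-t}z+\sqrt{1-e^{-2t}}\,G)$. Then
$$\frac d{dt}\mathbb EP_tF(\zeta)=\mathbb E\big[\operatorname{tr}(\hat C\nabla^2P_tF(\zeta))-\zeta\cdot\nabla P_tF(\zeta)\big]=\mathbb E\big[(\mathsf S-\zeta)\cdot\nabla P_tF(\zeta)\big].$$
Since $\|\nabla P_tF\|_1\le e^{-t}$, integration over $t\ge0$ gives
$$\big|\mathbb E[F(\zeta)\mid\mathcal Y_n]-\mathbb E[F(G)\mid\mathcal Y_n]\big|\le\mathbb E\big[\|\mathsf S-\zeta\|_\infty\mid\mathcal Y_n\big]. \tag{B.6}$$
Smoothing extends this to all bounded 1-Lipschitz $F$. On $\mathcal A_n$, the right side is $O_\prec(\sqrt\ell)$, and $\sqrt\ell\asymp n^{-1/8-1/104}$.

### B.5 Removing the restrictions

Let $\varrho_n=n^{-1/8-1/120}$ and $\mathbf c=(c_{s_k})_{k\in\mathcal K}$. For a law $P$ of $(Y,\mathbf c)$, define
$$\mathsf d_n(P)=\sup_F\ \mathbb E_P\Big[F(Y,\mathbf c)-\int F(Y,\hat c+z)\,N(0,\hat C)(dz)\Big].$$
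The supremum is over Borel functions with values in $[0,1]$ that are $1/\varrho_n$-Lipschitz in the second argument. This functional changes by at most twice the total variation distance between laws. By (B.6), $\mathsf d_n(Q_n)\le Q_n(\mathcal A_n^c)+o(1)$.

Now let $P$ satisfy Assumption 2, and fix $\eta>0$. Choose a compact set that contains the path with probability close to one. Take a smooth cutoff $\kappa$, compactly supported in $\mathcal O$ and equal to one near that set. Replace $\Sigma\Sigma^\top$ by $\kappa\Sigma\Sigma^\top+(1-\kappa)\mathrm{Id}$ and take its Cholesky factor. Together with the initial law conditioned on the compact set, this defines a driftless law $Q$ as above.

Stop the original process when it leaves the compact set or when $\int|\mu|^2$ reaches a large constant, and continue it with the dynamics of $Q$. Girsanov's theorem shows that $P$ is within $\eta$, in total variation, of a law with a $Q$-density. Approximate this density in $L^1(Q)$ by the exponential of a bounded smooth function of finitely many values of $\xi$. Then move their times to the nearest points $s_k$. For large $n$, the laws of $(Y,\mathbf c)$ under $P$ and $Q_n$ are within $C\eta$.

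Since $q$ is continuous and positive along the original path, Lemma B.2 gives $Q_n(\mathcal A_n^c)\le C\eta$ for small $q_0$ and large $n$. As $\eta$ is arbitrary, $\mathsf d_n(P)\to0$.

Kantorovich duality and measurable selection of optimal couplings (Villani, 2009, Theorem 5.10 and Corollary 5.22) provide a $G$ with the required conditional law and
$$\mathbb E\big[1\wedge\big(\|\mathbf c-\hat c-G\|_\infty/\varrho_n\big)\big]=\mathsf d_n(P).$$
The same localization shows that $c$ oscillates by $o_P(\varrho_n)$ on blocks, uniformly. It also transfers Lemmas B.1 and B.2 in probability, which gives the limit of $\hat V$. ∎

### B.6 Proof of Corollary 3.2

By Theorem 2.2, the conditional probability that $|c-\hat c-G|$ exceeds $\varrho_n$ somewhere on $\mathcal T_n$ tends to zero in probability. It remains to control the effect of moving the boundaries $h_\pm$ by $\varrho_n$.

Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017) states that a centered Gaussian vector $U$ in $\mathbb R^p$ with variances at least $\underline v$ satisfies
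$$\mathbb P(U\le z+\varrho\mathbf 1)-\mathbb P(U\le z)\le\varrho\,\underline v^{-1/2}\big(\sqrt{2\log p}+2\big).$$
For $U=(G,-G)$, the bound is $O_P(\varrho_nn^{1/8}\sqrt{\log n})=o_P(1)$. This proves the first assertion. The second follows from Anderson's (1955) inequality: translating a centered rectangle cannot increase its probability under a centered Gaussian law. ∎
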